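\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\calE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Regularity up to half a derivative for optimal controls and Lagrange multipliers of linear-convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regularity in time for convex optimal control problems with a strongly convex control cost, governed by a $C_0$-semigroup and an admissible control operator. In hyperbolic boundary control and in null control problems, the usual bootstrapping yields no derivative of the control on the whole time interval. We show that, for a regular initial state, the optimal control nevertheless has half a derivative in the sense of $B^{1/2}_{2,\infty}$. This holds for every horizon if the terminal cost is a storage function, e.g., zero, and for almost every horizon if it is a control Lyapunov function, e.g., the constraint $x(T)=0$. In the second case, the horizons at which regularity of order $s\le\frac12$ fails form a set of Hausdorff dimension at most $2s$. The exponent and the dimension bound are sharp. If the state costs have Lipschitz gradients and the terminal cost is a Lyapunov function of the free dynamics, then the multiplier inherits regularity of order $s<\frac12$, and a bounded control set removes the exceptional horizons for these $s$. We apply the results to constrained Dirichlet boundary control and to minimal-norm exact controls of the wave equation. For the heat equation, the minimal-norm null control has half a derivative for every initial state and every horizon, and we compute the obstruction to any further regularity of its extension by zero.
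\end{abstract}

\section{Introduction}
Many optimal control problems for evolution equations have the form
\begin{equation}\label{eq:OCP}
\min_{(x,u)}\ \int_0^T\ell(t,x(t),u(t))\dd t+\varphi(x(T))\quad\mathrm{s.t.}\quad x'=Ax+Bu,\quad x(0)=x_0,
\end{equation}
where $A$ generates a $C_0$-semigroup on a Hilbert space $X$ and $B$ is a possibly unbounded control operator. The costs $\ell$ and $\varphi$ are convex and may encode constraints, and $\ell$ contains a term $\frac\alpha2\|u\|^2$ with $\alpha>0$. A priori, the optimal control is only square integrable. Further regularity, on which error estimates rest, is usually obtained by bootstrapping: the adjoint equation improves the multiplier $\lambda$, and the projection formula passes the gain from $B^*\lambda$ to the control \cite{Troeltzsch}. Preuster and Schaller \cite{PS} isolated the abstract mechanism behind the first step. If the state cost is differentiable on a larger space, then the multiplier lies in the \emph{dual companion} of the state space. For bounded $B$, this makes the multiplier and the optimal control continuous in time.

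In two central situations, this mechanism does not improve the control. The first is boundary control of hyperbolic equations. The optimality system is available \cite{RS}, but $B^*\lambda$ is a boundary trace which is merely square integrable, and the map $u\mapsto B^*\lambda$ does not smooth. Accordingly, the regularity theory in \cite{LT86,Tr96} assumes a smoothing observation, and the analysis of constrained Dirichlet control in \cite{KKV} passes to a strongly damped equation to gain smoothing.

The second situation is the terminal constraint $x(T)=0$, which leads to the controls of minimal norm, or HUM controls \cite{Lions}. For the wave equation, smooth data may have discontinuous HUM controls, and regularity is known to be restored if the problem is modified by a smooth cutoff in time \cite{DL,EZ}. For the heat equation, the multiplier may have a terminal value in no Sobolev space of negative order \cite{MZ}. It is thus natural to ask whether the solutions of the unmodified problems possess any regularity of a universal order. We are not aware of a result of this kind in either situation.

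\smallskip
\noindent\textbf{Contribution and outline.} We show that there is a second source of regularity, which requires no smoothing and yields exactly half a derivative. It is the possibility to translate a trajectory in time and to compare it with the solution for a neighbouring horizon. Section~\ref{sec:example} illustrates this, and Section~\ref{sec:setting} introduces the setting. We assume that $B$ is admissible and that $\ell$ is Lipschitz continuous in time.

Our main result is Theorem~\ref{thm:main}. It concerns initial states that are regular in the sense of Definition~\ref{def:regular}. Examples are $x_0\in D(A)$ if the state costs are bounded on bounded sets and the zero control is allowed, and equilibria of finite cost under arbitrary convex constraints. If $\varphi$ is a storage function, the optimal control lies in $B^{1/2}_{2,\infty}$ for every horizon. If $\varphi$ is a control Lyapunov function, its modulus of continuity is bounded by the increments of the optimal value as a function of $T$. This gives half a derivative for almost every $T$, and order $s\le\frac12$ outside a set of dimension at most $2s$. The proof does not require a multiplier to exist. Theorem~\ref{thm:sharp} exhibits one problem which attains the dimension bound for all $s$.

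In Theorem~\ref{thm:balanced}, we turn to state costs with Lipschitz gradients and terminal costs that are Lyapunov functions of the free dynamics. If $\varphi=0$ or if the control set is bounded, then, for every horizon and every $s<\frac12$, an initial state of regularity $s$ yields regularity $s$ for control, state and multiplier. This extends the balanced regularity of \cite{PS} to fractional orders and unbounded $B$, and it implies convergence rates for piecewise constant controls. In Section~\ref{sec:applications}, we treat constrained Dirichlet control of the wave equation, HUM controls of exactly controllable systems, and null controls of parabolic equations. Section~\ref{sec:conclusion} concludes the paper.

Our arguments draw on several earlier ideas. Savar\'e \cite{Savare} combined one-sided translations with strong convexity to gain half a derivative for elliptic problems on Lipschitz domains. The threshold $\frac12$ also appears in Kato's theorem on fractional powers of dissipative operators and their adjoints \cite{Kato}. Obtaining an estimate for almost every parameter from the monotonicity of an optimal value is Struwe's device \cite{Struwe}. Our two conditions on $\varphi$ are relaxed forms of the dissipation inequality \cite{Willems} and of the terminal condition of model predictive control \cite{Mayne}.

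\section{A motivating example: a transport equation with reflection}\label{sec:example}
Let $U_{\mathrm{ad}}\subset\R$ be a closed interval containing $0$. We minimize
\[
\frac12\int_0^2\|z(t)\|^2_{L^2(0,1)}+u(t)^2\dd t
\]
subject to $u(t)\in U_{\mathrm{ad}}$ and
\[
z_t+z_\xi=0\ \text{ on }(0,2)\times(0,1),\qquad z(t,0)=z(t,1)+u(t),\qquad z(0,\cdot)=1.
\]
For $t\in(0,1)$, put $u_1=u(t)$ and $u_2=u(t+1)$. Integration along characteristics shows that, up to a constant, the cost is the integral over $(0,1)$ of
\[
\tfrac12(1+u_1)^2+\tfrac12(1-t)(1+u_1+u_2)^2+\tfrac12(u_1^2+u_2^2).
\]
Hence, the trace $B^*\lambda=\lambda(\cdot,0)$ of the multiplier is given by
\[
\lambda(t,0)=-(1+u_1)-(1-t)(1+u_1+u_2),\qquad \lambda(t+1,0)=-(1-t)(1+u_1+u_2).
\]
It is no more regular than the control, so that bootstrapping cannot start. For $U_{\mathrm{ad}}=\R$, the solution is
\[
u^*(t)=-\frac{3-2t}{5-3t},\qquad u^*(t+1)=-\frac{1-t}{5-3t},\qquad t\in(0,1).
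\]
It jumps from $-\frac12$ to $-\frac15$ at time $1$. Thus, $u^*\notin H^{1/2}(0,2)$, although all data are constant.

Nevertheless, the optimal control is regular for every $U_{\mathrm{ad}}$. Extend $u^*$ by zero to negative times and consider the delayed control $u^*(\cdot-h)$. The state first rests at the equilibrium $z=1$, which costs $h/2$. It then follows the optimal trajectory, whose last piece is discarded. Thus, the delayed control is optimal up to $h/2$, and strong convexity yields
\[
\|u^*(\cdot-h)-u^*\|^2_{L^2(0,2)}\le h.
\]
This is the modulus of continuity of a function with jumps. If there is a terminal cost or constraint, the last piece can no longer be discarded, and we will change the horizon instead.

\section{Problem setting and comparison trajectories}\label{sec:setting}
In Subsection~\ref{subsec:setting}, we fix the assumptions on \eqref{eq:OCP}. In Subsection~\ref{subsec:comparison}, we construct the nearly optimal trajectories on which the regularity results are based.

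\subsection{Abstract setting}\label{subsec:setting}
Let $X$ and $U$ be real Hilbert spaces and let $A$ generate a $C_0$-semigroup $\T$ on $X$. We denote the extrapolation space by $X_{-1}\simeq D(A^*)'$, its norm by $\|\cdot\|_{-1}$, and the extension of $A$ by $A_{-1}\in L(X,X_{-1})$. Let $B\in L(U,X_{-1})$ be \emph{admissible}, i.e.,
\[
\Phi_tu\coloneqq\int_0^t\T(t-r)Bu(r)\dd r\in X\qquad\text{for all }t>0,\ u\in L^2(0,t;U).
\]
A \emph{trajectory} on $[0,T]$ is a pair $(x,u)$ with $u\in L^2(0,T;U)$ and $x(t)=\T(t)x(0)+\Phi_tu$. Then $x$ is continuous in $X$ and
\begin{equation}\label{eq:wp}
\sup_{t\in[0,T]}\|x(t)\|\le C\big(\|x(0)\|+\|u\|_{L^2(0,T)}\big),
\end{equation}
see \cite[Sec.~4.2]{TW}. Translates, concatenations and linear combinations of trajectories are trajectories. Constants $C$ may depend on the data and on an upper bound for the horizon, but never on the translation parameter $h$.

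We assume that $\ell:[0,\infty)\times X\times U\to[0,\infty]$ and $\varphi:X\to[0,\infty]$ satisfy, for some $\alpha,\kappa>0$:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The functions $\varphi$ and $(x,u)\mapsto\ell(t,x,u)-\frac\alpha2\|u\|^2$, $t\ge0$, are nonnegative, convex and lower semicontinuous.
\item\label{A2} We have $\ell(t,x,u)\le\ell(t',x,u)+\kappa|t-t'|(1+\|x\|^2)$ for all $t,t'\ge0$, $x\in X$ and $u\in U$.
\end{enumerate}
This covers tracking terms with bounded Lipschitz targets, $L^1$-costs, and closed convex constraints on the control, the state or both. Let $J_T(x,u)$ denote the cost in \eqref{eq:OCP}, let $V(T,z)$ be its infimum over all trajectories with $x(0)=z$, and put $V(T)\coloneqq V(T,x_0)$.

\begin{dfntn}[Terminal costs]
We call $\varphi$ a \emph{storage function} if
\[
\varphi(z)\le V(h,z)+\kappa h(1+\|z\|^2)\qquad\text{for all }z\in X,\ h\in(0,1],
\]
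and a \emph{control Lyapunov function} if
\[
V(h,z)\le\varphi(z)+\kappa h(1+\|z\|^2)\qquad\text{for all }z\in X,\ h\in(0,1].
\]
In both cases, $\kappa$ may be enlarged.
\end{dfntn}
The function $\varphi=0$ is always a storage function. If $\ell(0,0,0)<\infty$, then the indicator function of $\{0\}$ is a control Lyapunov function.

\begin{dfntn}[Regular initial states]\label{def:regular}
We call $x_0$ \emph{regular for the horizon $T$} if there is $u_0\in U$ with $x_1\coloneqq A_{-1}x_0+Bu_0\in X$ such that:
\begin{enumerate}[label=(\roman*)]
\item The function $t\mapsto\ell(0,x^0(t),u_0)$ is bounded for small $t>0$, where $x^0(t)\coloneqq x_0+\int_0^t\T(r)x_1\dd r$ is the state for the constant control $u_0$.
\item Either $x_1=0$ and $V(T)<\infty$, or $V(T,\cdot)$ is bounded on a neighbourhood of $x_0$.
\end{enumerate}
\end{dfntn}
For an equilibrium, i.e., for $x_1=0$, only finiteness of the costs is required, so that state constraints with empty interior are allowed.

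For $0<s<1$, the \emph{Nikolskii space} $N^s\coloneqq B^s_{2,\infty}(0,T;U)$ consists of all $u\in L^2(0,T;U)$ with
\[
\|u(\cdot+h)-u\|_{L^2(0,T-h)}=O(h^s)\qquad\text{as }h\to0.
\]
It is contained in $H^r(0,T;U)$ for all $r<s$, and $N^{1/2}\subset L^p(0,T;U)$ for all $p<\infty$, see \cite{Simon}.

\subsection{Existence of optimal solutions and comparison trajectories}\label{subsec:comparison}
\begin{lmm}\label{lem:growth}
If $V(T,z)<\infty$, then there is a unique optimal trajectory $(x^*,u^*)$ starting at $z$. Every trajectory $(x,u)$ starting at $z$ satisfies
\[
\tfrac\alpha2\|u-u^*\|^2_{L^2(0,T)}\le J_T(x,u)-V(T,z).
\]
\end{lmm}
\begin{proof}
As a function of $u\in L^2(0,T;U)$, the cost is proper and $\alpha$-strongly convex. It is lower semicontinuous by \eqref{eq:wp} and Fatou's lemma. Hence, it has a unique minimizer. The inequality follows by applying strong convexity to $(1-\eps)u^*+\eps u$ and letting $\eps\to0$.
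\end{proof}
We denote the optimal trajectory starting at $x_0$ by $(x^T,u^T)$ and extend $u^T$ by zero outside $(0,T)$. The next two lemmas show how to change the horizon at the end and at the beginning of a trajectory.

\begin{lmm}[Truncation and extension]\label{lem:end}
Let $0<h\le1$.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is a storage function, then every trajectory on $[0,T+h]$ satisfies
\[
J_T\le J_{T+h}+Ch(1+\|x(0)\|^2+J_{T+h}).
\]
\item If $\varphi$ is a control Lyapunov function, then every trajectory on $[0,T]$ has an extension to $[0,T+h]$ with
\[
J_{T+h}\le J_T+Ch(1+\|x(0)\|^2+J_T).
\]
\end{enumerate}
\end{lmm}
\begin{proof}
We may assume that the right-hand sides are finite. By \eqref{eq:wp} and \ref{A1}, the squared norm of a state is bounded by a multiple of $\|x(0)\|^2$ plus the cost. For (i), translate the piece of the trajectory on $[T,T+h]$ to $[0,h]$. By \ref{A2},
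\[
V(h,x(T))\le\int_T^{T+h}\ell\dd t+\varphi(x(T+h))+\kappa Th\big(1+\sup\|x\|^2\big),
\]
and the storage inequality at $z=x(T)$ gives the claim. For (ii), let $(\xi,v)$ be optimal for $V(h,x(T))$. By the Lyapunov inequality, its cost is at most $\varphi(x(T))+\kappa h(1+\|x(T)\|^2)$, so that $\sup\|\xi\|^2\le C(1+\|x(0)\|^2+J_T)$. Translating $(\xi,v)$ to $[T,T+h]$ increases its cost by at most $\kappa Th(1+\sup\|\xi\|^2)$, and concatenation gives the claim.
\end{proof}

\begin{lmm}[Delay]\label{lem:delay}
Let $x_0$ be regular for the horizon $T$. Then there is $h_0>0$ such that, for $0<h\le h_0$, some trajectory $(\tilde x,\tilde u)$ on $[0,T+h]$ starting at $x_0$ satisfies
\[
J_{T+h}(\tilde x,\tilde u)\le V(T)+Ch,\qquad \|\tilde u-u^T(\cdot-h)\|^2_{L^2(0,T+h)}\le Ch.
\]
The constants are uniform on bounded sets of horizons on which Definition~\textup{\ref{def:regular}(ii)} holds with a common $u_0$, neighbourhood and bound.
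\end{lmm}
\begin{proof}
We first find a trajectory $(\xi,v)$ on $[0,T]$ with
\begin{equation}\label{eq:corrected}
\xi(0)=x^0(h),\qquad J_T(\xi,v)\le V(T)+Ch,\qquad \|v-u^T\|_{L^2(0,T)}\le Ch.
\end{equation}
If $x_1=0$, we take $(x^T,u^T)$. Otherwise, let $V(T,z)\le M$ for $\|z-x_0\|\le\delta$, and let $\|x^0(h)-x_0\|\le C_0h$ for $h\le1$. For small $h$, we have $\eps\coloneqq C_0h/\delta\le1$, and $z\coloneqq x_0+(x^0(h)-x_0)/\eps$ satisfies $\|z-x_0\|\le\delta$. Let $(x_z,u_z)$ be optimal for $V(T,z)$. Then $\|u_z\|^2_{L^2}\le2M/\alpha$, and $(\xi,v)\coloneqq(1-\eps)(x^T,u^T)+\eps(x_z,u_z)$ satisfies \eqref{eq:corrected} by convexity.

Now let $(\tilde x,\tilde u)$ be $(x^0,u_0)$ on $[0,h]$, followed by $(\xi,v)(\cdot-h)$. The first piece costs $O(h)$ by Definition~\ref{def:regular}(i), and the translation of the second piece costs $O(h)$ by \ref{A2}. Finally, the squared distance of the controls is $h\|u_0\|^2+O(h^2)$.
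\end{proof}

\section{Regularity via comparison of horizons}\label{sec:main}
We first treat the optimal control, then show that the result is sharp, and finally turn to the multiplier. We measure regularity by
\[
\omega_T(h)^2\coloneqq\|u^T(\cdot-h)-u^T\|^2_{L^2(0,T)}=\|u^T\|^2_{L^2(0,h)}+\|u^T(\cdot+h)-u^T\|^2_{L^2(0,T-h)},\qquad 0<h<T.
\]

\subsection{Half a derivative for the optimal control}
\begin{thrm}\label{thm:main}
Assume \ref{A1} and \ref{A2}, and let $x_0$ be regular for the horizon $T_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is a storage function, then $\omega_{T_0}(h)=O(h^{1/2})$.
\item If $\varphi$ is a control Lyapunov function, then $V(T)<\infty$ for all $T\ge T_0$. For every $T_1>T_0$, there are $c,h_0>0$ such that
\begin{equation}\label{eq:key}
\omega_T(h)^2\le\frac{16}{\alpha}\big(V(T)-V(T+h)+ch\big)
\end{equation}
whenever $T_0\le T<T+h\le T_1$ and $h\le h_0$. For $0<s\le\frac12$, the exceptional set
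\[
\calE_s\coloneqq\Big\{T\ge T_0:\limsup_{h\to0}h^{-s}\omega_T(h)=\infty\Big\}
\]
has $2s$-dimensional Hausdorff measure zero. In particular, $\omega_T(h)=O(h^{1/2})$ for almost every $T\ge T_0$.
\end{enumerate}
In both cases, $\omega_T(h)=O(h^s)$ with $s\le\frac12$ implies $u^T\in N^s$ and $x^T\in C^s([0,T];X)$.
\end{thrm}
\begin{proof}
(i) Let $T=T_0$ and let $(\tilde x,\tilde u)$ be as in Lemma~\ref{lem:delay}. By Lemma~\ref{lem:end}(i), its restriction to $[0,T]$ costs at most $V(T)+Ch$. Lemma~\ref{lem:growth} gives $\|\tilde u-u^T\|^2_{L^2(0,T)}\le Ch$, and the claim follows from the second estimate of Lemma~\ref{lem:delay}.

(ii) Applying Lemma~\ref{lem:end}(ii) finitely many times shows that Definition~\ref{def:regular}(ii) holds uniformly for $T\in[T_0,T_1]$. For the horizon $T+h$, we now have two competitors starting at $x_0$: the delayed control $\tilde u$ of Lemma~\ref{lem:delay}, and the extension $\hat u$ of $u^T$ given by Lemma~\ref{lem:end}(ii). Both cost at most $V(T)+Ch$. By Lemma~\ref{lem:growth}, both are close to $u^{T+h}$, and hence
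\[
\|\tilde u-\hat u\|^2_{L^2(0,T+h)}\le\frac8\alpha\big(V(T)-V(T+h)+Ch\big).
\]
On $(0,T)$, we have $\hat u=u^T$, and $\tilde u$ differs from $u^T(\cdot-h)$ by $O(h^{1/2})$. This proves \eqref{eq:key}.

By \eqref{eq:key}, the function $W(T)\coloneqq cT-V(T)$ is nondecreasing on $[T_0,T_1]$. Fix $n,\delta>0$. Every $T\in\calE_s\cap[T_0,T_1)$ is the left endpoint of an interval $[T,T+h]\subset[T_0,T_1]$ with $h<\delta$ and $W(T+h)-W(T)\ge nh^{2s}$. By Vitali's covering lemma, there are countably many disjoint such intervals, of lengths $h_i$, whose fivefold enlargements cover $\calE_s\cap[T_0,T_1)$. Then
\[
\sum_i(5h_i)^{2s}\le\frac5n\big(W(T_1)-W(T_0)\big).
\]
Letting $\delta\to0$ and then $n\to\infty$ shows that $\calE_s\cap[T_0,T_1)$ has Hausdorff measure zero.

For the last assertion, $u^T\in N^s$ is clear. Moreover, $x^T(h)-x_0=x^0(h)-x_0+\Phi_h(u^T-u_0)$ is of order $h^s$. It remains to apply \eqref{eq:wp} to the trajectory $(x^T,u^T)(\cdot+h)-(x^T,u^T)$ on $[0,T-h]$.
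\end{proof}

\subsection{Sharpness}
The example of Section~\ref{sec:example} shows that the exponent $\frac12$ cannot be improved, even locally in time. We now show that exceptional horizons occur and that the bound on their dimension is optimal.

\begin{thrm}\label{thm:sharp}
There is a problem satisfying the assumptions of Theorem~\textup{\ref{thm:main}(ii)} for every $T_0>0$, with an orthogonal group $\T$, $U=\ell^2$ and $Ax_0=0$, such that
\[
\dim_{\mathrm H}\{T\in(3,4):u^T\notin N^s\}=2s\qquad\text{for all }s\in(0,\tfrac12].
\]
If $T\in(3,4)$ is a Liouville number, then $u^T$ belongs to no $N^s$ with $s>0$.
\end{thrm}
\begin{proof}
Let $n=(p/q,j)$ run through all pairs of a reduced fraction $p/q\in[3,4]$ and an integer $j\ge2$. Put
\[
\eps_n\coloneqq2^{-j},\qquad L_n\coloneqq p/q-2\eps_n\in[\tfrac52,4],\qquad m_n\coloneqq\big(jq\log(2q)\big)^{-2},
\]
so that $\sum_nm_n<\infty$. We consider the orthogonal sum of the systems
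\[
\partial_tz_n+\partial_\xi z_n=0\ \text{ on }(0,L_n),\qquad z_n(t,0)=-z_n(t,L_n)+u_n(t),\qquad w_n'=u_n
\]
with state spaces $L^2(0,L_n)\times\R$. The free dynamics form an orthogonal group. The control operator is admissible, as $\|\Phi_1u\|^2\le2\|u\|^2_{L^2(0,1)}$. Let $\ell=\frac12\|u\|^2$, and let $\varphi=\sum_nw_n^2/(2\eps_n)$ if all $z_n$ vanish and $\varphi=\infty$ otherwise. The zero control shows that $\varphi$ is a control Lyapunov function. The initial state $z_n(0)=0$, $w_n(0)=(m_n\eps_n)^{1/2}$ is an equilibrium with $\varphi(x_0)<\infty$, and hence it is regular for every horizon.

The problem decouples. Let $T\in(3,4)$ and suppose that $|T-p/q|\le\eps_n$, so that $\delta\coloneqq T-L_n\in[\eps_n,3\eps_n]$. By the method of characteristics, $z_n(T)=0$ holds if and only if $u_n=0$ on $(\delta,L_n)$ and $u_n(t+L_n)=u_n(t)$ for $t\in(0,\delta)$. Thus, $u_n^T|_{(0,\delta)}$ minimizes
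\[
\int_0^\delta v^2\dd t+\frac1{2\eps_n}\Big(w_n(0)+2\int_0^\delta v\dd t\Big)^2,
\]
i.e., it equals the constant $-w_n(0)/(\eps_n+2\delta)$. For $h=3\eps_n$ and $t\in(0,\eps_n)$, we have $u_n^T(t+h)=0$, and therefore
\begin{equation}\label{eq:lower}
\|u^T(\cdot+h)-u^T\|^2_{L^2(0,T-h)}\ge\frac{\eps_nw_n(0)^2}{(7\eps_n)^2}=\frac{m_n}{49}.
\end{equation}
Let $\tau>1/s$ and suppose that $|T-p/q|\le q^{-\tau}$ for infinitely many reduced fractions. For each of them with large $q$, choose $j$ with $q^{-\tau}\le2^{-j}<2q^{-\tau}$. Then $m_n\ge cq^{-2}(\log q)^{-4}$ with $c>0$, whereas $h^{2s}\le Cq^{-2s\tau}$. Hence, \eqref{eq:lower} gives $u^T\notin N^s$. This proves the claim on Liouville numbers. By the Jarn\'ik--Besicovitch theorem \cite[Thm.~10.3]{Falconer}, the set of such $T$ has dimension $2/\tau$ for $\tau>2$. Letting $\tau\downarrow1/s$ gives the lower bound $2s$, and Theorem~\ref{thm:main} gives the upper bound.
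\end{proof}

\begin{rmrk}
Some condition on $\varphi$ is necessary. Let $A$ be skew-adjoint and unbounded, $B=I$, $x_0=0$, $\ell=\frac12\|u\|^2$ and $\varphi(z)=\frac12\|z-z_d\|^2$. Then $u^T(t)=(1+T)^{-1}\T(t-T)z_d$. For a sufficiently rough target $z_d$, this control lies in no $N^s$ for any horizon.
\end{rmrk}

\subsection{Balanced regularity of state and multiplier}\label{subsec:multiplier}
In addition to \ref{A1} and \ref{A2}, we now make the following assumption.
\begin{enumerate}[label=(A3)]
\item\label{A3} We have $\ell(t,x,u)=f(t,x)+\frac\alpha2\|u\|^2+\theta(u)$, where $\theta:U\to[0,\infty]$ is convex and lower semicontinuous with $\theta(0)<\infty$. The functions $f(t,\cdot)$ and $\varphi$ are nonnegative, convex and Fr\'echet differentiable, the gradients $\nabla_xf$ and $\nabla\varphi$ are Lipschitz continuous in all their variables, and
\begin{equation}\label{eq:psi}
\psi_h(z)\coloneqq\varphi(z)+\kappa h(1+\|z\|^2)-\varphi(\T(h)z)\ge0\qquad\text{for all }z\in X,\ h\in(0,1].
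\end{equation}
\end{enumerate}
Then $\varphi$ is a control Lyapunov function, and every $x_0\in D(A)$ is regular for every horizon. Condition \eqref{eq:psi} holds for $\varphi=0$. It also holds for $\varphi(z)=\frac\gamma2\|z-z_d\|^2$ if $\T$ is contractive and $z_d\in D(A)$.

We fix $T$ and write $(x,u)=(x^T,u^T)$. The dual companion identified in \cite{PS} consists of the functions
\[
\mu(t)=\T^*(T-t)\mu_T+\int_t^T\T^*(r-t)g(r)\dd r,\qquad \mu_T\in X,\ g\in L^2(0,T;X).
\]
For $D(A^*)$-valued data, $B^*\mu$ is defined pointwise, and Fubini's theorem gives
\begin{equation}\label{eq:green}
\int_0^T\langle B^*\mu,v\rangle\dd t=\langle\mu_T,\xi(T)\rangle-\langle\mu(0),\xi(0)\rangle+\int_0^T\langle g,\xi\rangle\dd t
\end{equation}
for all trajectories $(\xi,v)$. By \eqref{eq:wp} and density, $B^*\mu\in L^2(0,T;U)$ is defined for all data, is compatible with restrictions and translations, and satisfies \eqref{eq:green} and
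\begin{equation}\label{eq:wpdual}
\sup_{t\in[0,T]}\|\mu(t)\|+\|B^*\mu\|_{L^2(0,T)}\le C\big(\|\mu_T\|+\|g\|_{L^2(0,T)}\big).
\end{equation}
The \emph{multiplier} $\lambda$ is the function with the data $\mu_T=-\nabla\varphi(x(T))$ and $g=-\nabla_xf(\cdot,x)$. By \eqref{eq:green}, $-B^*\lambda$ is the gradient of the state costs with respect to the control. Thus, optimality means that $B^*\lambda-\alpha u$ is a subgradient of $v\mapsto\int_0^T\theta(v)\dd t$ at $u$. Together with convexity and \eqref{eq:green}, this yields
\begin{equation}\label{eq:subgradient}
\tfrac\alpha2\|v-u\|^2_{L^2(0,T)}\le J_T(\xi,v)-J_T(x,u)+\langle\lambda(0),\xi(0)-x_0\rangle
\end{equation}
for every trajectory $(\xi,v)$, with arbitrary initial state.

For $0\le s<1$, let $F_s$ be the space of all $z\in X$ with
\[
[z]_s\coloneqq\|z\|+\sup_{0<h\le1}h^{-s}\|\T(h)z-z\|<\infty.
\]
For $s>0$, this is the interpolation space $(X,D(A))_{s,\infty}$. We define $F^{\mathrm d}_s$ and $[\cdot]^{\mathrm d}_s$ in the same way with $\T^*$ in place of $\T$.

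\begin{thrm}[Balanced regularity]\label{thm:balanced}
Assume \ref{A1}, \ref{A2} and \ref{A3}. Let $T>0$, $0<s<\frac12$ and $x_0\in F_s$, and suppose that one of the following conditions holds:
\begin{enumerate}[label=(\alph*)]
\item $\varphi=0$,
\item the control set $\{v\in U:\theta(v)<\infty\}$ is bounded,
\item $\|u\|_{L^2(0,h)}=O(h^s)$.
\end{enumerate}
Then
\begin{equation}\label{eq:balanced}
u,\,B^*\lambda\in N^s,\qquad x,\,\lambda\in C^s([0,T];X),
\end{equation}
and $x$ and $\lambda$ are bounded with values in $F_s$ and $F_s^{\mathrm d}$, respectively. If $\varphi=0$ and $x_0\in D(A)$, then \eqref{eq:balanced} also holds for $s=\frac12$.
\end{thrm}
By Theorem~\ref{thm:main}, condition (c) holds for $x_0\in D(A)$ and all $T\notin\calE_s$. The proof rests on the following estimates.

\begin{lmm}\label{lem:pairing}
Let $0\le r\le s<\frac12$. The following statements hold with constants independent of $r$.
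\begin{enumerate}[label=(\roman*)]
\item If $\|w\|_{L^2(0,T)}\le K$ and $\|w(\cdot+h)-w\|_{L^2(0,T-h)}\le Kh^r$ for $0<h<T$, then $\|w\|_{L^2(I)}\le CK|I|^r$ for all intervals $I\subset(0,T)$.
\item For $\mu\in F_r^{\mathrm d}$, $z\in F_s$, $v\in L^2(0,h;U)$ and $0<h\le1$,
\[
|\langle\mu,\T(h)z-z\rangle|\le C[\mu]^{\mathrm d}_r[z]_s\,h^{r+s},\qquad |\langle\mu,\Phi_hv\rangle|\le C[\mu]^{\mathrm d}_r\,h^r\|v\|_{L^2(0,h)}.
\]
\end{enumerate}
\end{lmm}
\begin{proof}
(i) The mean value $w_I$ of $w$ over $I$ satisfies
\begin{equation}\label{eq:variance}
\|w-w_I\|^2_{L^2(I)}=\frac1{2|I|}\int_I\int_I\|w(t)-w(t')\|^2\dd t\dd t'\le K^2|I|^{2r}.
\end{equation}
Choose intervals $I=I_0\subset\dots\subset I_n=(0,T)$ with $|I_j|=2^j|I|$ for $j<n$ and $|I_n|\le2^n|I|$. By \eqref{eq:variance}, $\|w_{I_j}-w_{I_{j+1}}\|\le2K|I_j|^{r-1/2}$. Summing the geometric series and using $\|w_{I_n}\|\le KT^{-1/2}$ gives $\|w_I\|\le CK|I|^{r-1/2}$, and the claim follows.

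(ii) The function $b(h)\coloneqq\langle\mu,\T(h)z-z\rangle$ satisfies
\[
|b(2h)-2b(h)|=|\langle\T^*(h)\mu-\mu,\T(h)z-z\rangle|\le[\mu]^{\mathrm d}_r[z]_s\,h^{r+s}.
\]
If $2^nh\in(\frac12,1]$, then iteration yields
\[
|b(h)|\le2^{-n}|b(2^nh)|+[\mu]^{\mathrm d}_r[z]_s\sum_{j<n}2^{-j}(2^jh)^{r+s}.
\]
As $2^{-n}\le2h$ and $r+s\le2s<1$, this proves the first estimate. For the second one, let $w\coloneqq B^*\T^*(\cdot)\mu$. Then $w(\cdot+h)-w=B^*\T^*(\cdot)(\T^*(h)\mu-\mu)$. By \eqref{eq:wpdual}, part (i) applies on $(0,1)$ with $K=C[\mu]^{\mathrm d}_r$. It remains to note that $\langle\mu,\Phi_hv\rangle=\int_0^h\langle w(h-t),v(t)\rangle\dd t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
For $0<h\le h_0\coloneqq\min\{1,T/2\}$, put
\[
\Omega(h)\coloneqq\|x(h)-x_0\|+\|u(\cdot+h)-u\|_{L^2(0,T-h)}+\|\T^*(h)\lambda(T)-\lambda(T)\|+h.
\]
\emph{Step 1: $\Omega$ controls all increments.} By \eqref{eq:wp}, $\|x(t+h)-x(t)\|\le C\Omega(h)$ on $[0,T-h]$. Moreover,
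\begin{equation}\label{eq:lambdastep}
\lambda(t)=\T^*(h)\lambda(t+h)+O(h)\qquad\text{uniformly in }t\in[0,T-h].
\end{equation}
Hence, $\lambda(\cdot+h)-\lambda$ solves the backward equation on $[0,T-h]$ with source term and terminal value of order $\Omega(h)$. By \eqref{eq:wpdual} and \eqref{eq:lambdastep},
\begin{equation}\label{eq:transfer}
\sup_{t\le T-h}\|\lambda(t+h)-\lambda(t)\|+\|B^*\lambda(\cdot+h)-B^*\lambda\|_{L^2(0,T-h)}+\sup_{t\le T}\|\T^*(h)\lambda(t)-\lambda(t)\|\le C\Omega(h).
\end{equation}
For the last term, we have used \eqref{eq:lambdastep} at $t$ if $t\le T/2$, and at $t-h$ otherwise.

\emph{Step 2: the multiplier controls $\Omega$.} We claim that, for $0\le r\le s$ and with $C$ independent of $r$,
\begin{equation}\label{eq:selfimprove}
\Omega(h)^2\le C\big(1+[\lambda(0)]^{\mathrm d}_r\big)h^{r+s}.
\end{equation}
First, assume (c), which is implied by (b). Then $\|x(h)-x_0\|\le Ch^s$. Extend $(x,u)$ beyond $T$ with the zero control and insert $(\xi,v)=(x,u)(\cdot+h)$ into \eqref{eq:subgradient}. By \ref{A2}, $\ell\ge0$ and the definition of $\psi_h$, we have $J_T(\xi,v)\le J_T(x,u)+Ch-\psi_h(x(T))$. Thus,
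\begin{align*}
\Gamma(h)^2&\coloneqq\tfrac\alpha2\|u(\cdot+h)-u\|^2_{L^2(0,T)}+\psi_h(x(T))\\
&\le Ch+\langle\lambda(0),\T(h)x_0-x_0+\Phi_hu\rangle\le C\big(1+[\lambda(0)]^{\mathrm d}_r\big)h^{r+s}
\end{align*}
by Lemma~\ref{lem:pairing}(ii). It remains to estimate the third term of $\Omega$. The function $\psi_h$ is nonnegative, and its gradient has a Lipschitz constant $L$ independent of $h$. Evaluating $\psi_h$ at $z-\nabla\psi_h(z)/L$ gives $\|\nabla\psi_h(z)\|^2\le2L\psi_h(z)$. For $z=x(T)$, this means
\[
\|\nabla\varphi(x(T))-\T^*(h)\nabla\varphi(x(T+h))\|\le C(\Gamma(h)+h).
\]
By \eqref{eq:wp}, $\|x(T+h)-x(T)\|\le C(h^s+\Gamma(h))$. As $\lambda(T)=-\nabla\varphi(x(T))$, we obtain $\Omega(h)\le C(h^s+\Gamma(h))$, which proves \eqref{eq:selfimprove}.

Now assume (a). Then $\lambda(T)=0$ and $\Omega(h)\le C(\omega_T(h)+h^s)$. Let $d\coloneqq\T(h)x_0-x_0$ and $\xi\coloneqq x+\T(\cdot)d$. The Lipschitz continuity of $\nabla_xf$ gives
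\[
J_T(\xi,u)\le J_T(x,u)-\langle\lambda(0),d\rangle+C\|d\|^2.
\]
The delayed control $u(\cdot-h)$ steers $x_0$ to $\xi(0)$ at time $h$ and then follows $\xi(\cdot-h)$. Hence, it costs at most $J_T(\xi,u)+Ch$ on $[0,T]$. Lemma~\ref{lem:growth} yields $\omega_T(h)^2\le C(h+|\langle\lambda(0),d\rangle|+\|d\|^2)$, and \eqref{eq:selfimprove} follows from Lemma~\ref{lem:pairing}(ii).

\emph{Step 3: iteration.} Suppose that $\Omega(h)\le Kh^r$ on $(0,h_0]$ with $K\ge1$ and $0\le r\le s$. Then $[\lambda(0)]^{\mathrm d}_r\le CK$ by \eqref{eq:transfer}, and \eqref{eq:selfimprove} gives
\[
\Omega(h)\le(C_1K)^{1/2}h^{(r+s)/2}
\]
with $C_1$ independent of $K$ and $r$. We start with $r=0$ and iterate. The exponents converge to $s$, and the constants do not exceed $\max\{C_1,K\}$. Therefore, $\Omega(h)=O(h^s)$, and Step~1 proves \eqref{eq:balanced} and the bound for $\lambda$ in $F^{\mathrm d}_s$. The bound for $x$ in $F_s$ follows from Lemma~\ref{lem:pairing}(i) applied to $u$ and from the identities
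\[
\T(h)x(t)-x(t)=x(t+h)-x(t)-\Phi_hu(t+\cdot)=\T(h)\big(x(t)-x(t-h)\big)-\Phi_hu(t-h+\cdot),
\]
which we use for $t\le T/2$ and $t\ge T/2$, respectively. Finally, if $\varphi=0$ and $x_0\in D(A)$, then $\Omega(h)=O(h^{1/2})$ by Theorem~\ref{thm:main}(i), and Step~1 applies.
\end{proof}

The following error estimate uses the regularity of both the control and the multiplier. The state equation is not discretized.
\begin{crllr}\label{cor:rate}
Assume \ref{A1}, \ref{A2} and \ref{A3}, and let $u,B^*\lambda\in N^s$ with $0<s\le\frac12$. Let $(x_k,u_k)$ solve \eqref{eq:OCP} among all controls that are piecewise constant on a uniform grid of step size $k$. Then
\[
\|u_k-u\|_{L^2(0,T)}\le Ck^s,\qquad 0\le J_T(x_k,u_k)-V(T)\le Ck^{2s}.
\]
\end{crllr}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the piecewise constant functions. Summing the identity in \eqref{eq:variance} over all cells gives $\|w-\Pi w\|_{L^2}=O(k^s)$ for $w\in N^s$. By Jensen's inequality, replacing $u$ by $\Pi u$ does not increase the control costs. It increases the state costs by at most
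\[
\langle B^*\lambda,u-\Pi u\rangle_{L^2}+C\|u-\Pi u\|_{L^2}^2=\langle B^*\lambda-\Pi B^*\lambda,u-\Pi u\rangle_{L^2}+C\|u-\Pi u\|_{L^2}^2=O(k^{2s}).
\]
This proves the second estimate, and Lemma~\ref{lem:growth} gives the first.
\end{proof}
The rate $k^{1/2}$ is optimal, as the example of Section~\ref{sec:example} with an odd number of cells shows.

\section{Applications}\label{sec:applications}
We now return to the two situations described in the introduction. Throughout, $D\subset\R^d$ is a bounded connected domain with smooth boundary, and $\Gamma_0\subset\partial D$ is nonempty and relatively open.

\subsection{Constrained Dirichlet boundary control of the wave equation}\label{subsec:wave}
Consider
\begin{equation}\label{eq:wave}
y_{tt}=\Delta y\ \text{ in }D,\qquad y=u\ \text{ on }\Gamma_0,\qquad y=0\ \text{ on }\partial D\setminus\Gamma_0.
\end{equation}
With $x=(y,y_t)$, $X=L^2(D)\times H^{-1}(D)$ and $U=L^2(\Gamma_0)$, the generator is skew-adjoint with $D(A)=H^1_0(D)\times L^2(D)$, and the control operator is admissible, see \cite{LLT} and \cite[Sec.~10.9]{TW}.

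\smallskip
\noindent\textbf{The optimal control problem.} Let $x_0,z_d\in D(A)$, let $y_d:[0,\infty)\to L^2(D)$ be bounded and Lipschitz continuous, and let $\beta,\gamma\ge0$ and $-\infty\le a\le0\le b\le\infty$. We minimize
\[
\int_0^T\tfrac12\|y-y_d\|^2_{L^2(D)}+\tfrac\alpha2\|u\|^2_{L^2(\Gamma_0)}+\beta\|u\|_{L^1(\Gamma_0)}\dd t+\tfrac\gamma2\|x(T)-z_d\|_X^2
\]
subject to \eqref{eq:wave}, $x(0)=x_0$ and $a\le u\le b$. No geometric condition on $\Gamma_0$ is imposed.

\begin{crllr}
Suppose that $\gamma=0$, or that $a$ and $b$ are finite. Then, for every $T>0$ and every $s\in(0,\frac12)$, the optimal solution satisfies
\[
u\in H^s(0,T;L^2(\Gamma_0)),\qquad y\in C([0,T];H^s(D)),
\]
and piecewise constant controls converge at the rate $k^s$. In the remaining case, the same holds for almost every $T$. If $\gamma=0$, then $u\in N^{1/2}$ and the rate is $k^{1/2}$.
\end{crllr}
\begin{proof}
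Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. We apply Theorem~\ref{thm:balanced} with (a), (b) or (c), respectively, where (c) holds for almost every $T$ by Theorem~\ref{thm:main}. The rates follow from Corollary~\ref{cor:rate}. For $s<s'<\frac12$, the state is continuous in $X$ and bounded in $F_{s'}$. Hence, it is continuous in $[X,D(A)]_s=H^s(D)\times H^{s-1}(D)$.
\end{proof}
If $\gamma=0$ and $x_0=0$, we may add any closed convex state constraint that is satisfied by $0$, such as $|y|\le1$. Theorem~\ref{thm:main}(i) still gives $u\in N^{1/2}$, without any constraint qualification.

\subsection{Exact controls of minimal norm}
Let $\ell=\frac12\|u\|^2$ and let $\varphi$ be the indicator function of $\{0\}$, so that $u^T$ is the HUM control of $x_0$. Suppose that the system is exactly controllable in time $T_0$, i.e.,
\begin{equation}\label{eq:obs}
\|\mu\|\le C\|B^*\T^*(\cdot)\mu\|_{L^2(0,T_0)},\qquad\mu\in X.
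\end{equation}
For $T\ge T_0$, we then have $V(T,z)\le C\|z\|^2$ and $u^T=B^*\T^*(T-\cdot)\lambda_T$ with a unique $\lambda_T\in X$, see \cite{Lions} and \cite[Ch.~11]{TW}. For \eqref{eq:wave}, the estimate \eqref{eq:obs} holds under the geometric control condition of \cite{BLR}.

\begin{crllr}\label{cor:hum}
Assume \eqref{eq:obs}, and let $x_0\in D(A)$ and $0<s\le\frac12$. For all $T>T_0$ outside a set of $2s$-dimensional Hausdorff measure zero, we have $u^T\in N^s$ and $\lambda_T\in F^{\mathrm d}_s$. If $Z$ is a separable Hilbert space with a Hilbert--Schmidt embedding into $D(A)$, then one exceptional set serves for all $x_0\in Z$.
\end{crllr}
\begin{proof}
The state $x_0$ is regular for the horizon $T_0$, and Theorem~\ref{thm:main}(ii) gives the claim on $u^T$. On $(0,T-h)$, we have
\[
u^T-u^T(\cdot+h)=B^*\T^*(T-h-\cdot)\big(\T^*(h)\lambda_T-\lambda_T\big).
\]
Hence, \eqref{eq:obs} yields $\|\T^*(h)\lambda_T-\lambda_T\|\le C\omega_T(h)$ for $h<T-T_0$. For the last claim, let $(e_n)$ be an orthonormal basis of $Z$. We apply Theorem~\ref{thm:main}(ii) to the orthogonal sum of countably many copies of the system, with the initial state $(e_n)_n\in\ell^2(D(A))$. Outside the resulting exceptional set, the moduli $\omega_{T,n}$ belonging to $e_n$ satisfy $\sum_n\omega_{T,n}(h)^2=O(h^{2s})$. As $u^T$ is a bounded linear function of $x_0$, the Cauchy--Schwarz inequality gives $\omega_T(h)=O(h^s)$ for all $x_0\in Z$.
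\end{proof}
For \eqref{eq:wave}, Weyl's law allows $Z=D(A^m)$ with $m>1+d/2$. Thus, under \eqref{eq:obs} and for almost every $T>T_0$, the HUM controls of \emph{all} smooth, compactly supported initial data lie in $H^s(0,T;L^2(\Gamma_0))$ for every $s<\frac12$, without any cutoff in time.

\subsection{Null controls of parabolic equations}
Let $\T$ be analytic, let $\varphi$ be the indicator function of $\{0\}$, and let $\ell=\frac12\|u\|^2+\theta(u)$, where $\theta:U\to[0,\infty]$ is convex and lower semicontinuous with $\theta(0)=0$. Then $V(T,z)$ is nonincreasing in $T$. We assume that
\begin{equation}\label{eq:null}
V(\tau,\cdot)\text{ is bounded on a neighbourhood of }0\text{ for every }\tau>0.
\end{equation}
For $\theta=0$, this is null controllability in arbitrarily short time. It holds for the heat equation on $D$ with controls in an open subset and $X=L^2(D)$, and with Dirichlet controls on $\Gamma_0$ and $X=H^{-1}(D)$, see \cite{LR}. In the distributed case, it also holds under a constraint $|u|\le b$ with $b>0$, see \cite{FZ}.

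In this setting, there are no exceptional horizons and the initial state may be rough. Recall that $u^T$ is extended by zero beyond $T$.

\begin{thrm}\label{thm:heat}
Assume \eqref{eq:null}, let $x_0\in X$, and let $T>T_*\coloneqq\inf\{\tau>0:V(\tau)<\infty\}$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|u^T(\cdot+h)-u^T\|^2_{L^2(0,\infty)}=O(h)$. In particular, $u^T\in N^{1/2}$.
\item If $\theta=0$, then $T_*=0$, $V\in C^1(0,\infty)$ and
\begin{equation}\label{eq:defect}
\lim_{h\to0}\frac1h\|u^T(\cdot+h)-u^T\|^2_{L^2(0,\infty)}=-2V'(T).
\end{equation}
If, in addition, $x_0\ne0$, then $V'<0$ on an open dense subset of $(0,\infty)$.
\end{enumerate}
\end{thrm}
\begin{proof}
We write $(x,u)=(x^T,u^T)$ and $d_h\coloneqq x(h)-x_0$.

(i) Let $T_*<T'<T$. The control $u^{T'}$ steers $z\in X$ to $\T(T')(z-x_0)$, whose norm is at most $C\|z-x_0\|_{-1}$ by analyticity. By \eqref{eq:null} with $\tau=T-T'$, there are $\delta,M>0$ such that
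\begin{equation}\label{eq:weakball}
V(T,z)\le M\qquad\text{for all }z\in X\text{ with }\|z-x_0\|_{-1}\le\delta.
\end{equation}
Put $\eta\coloneqq\|u\|_{L^2(0,h)}$. The state equation in $X_{-1}$ gives $\|d_h\|_{-1}\le C_0(h+h^{1/2}\eta)\eqqcolon\eps\delta$, and $0<\eps\le\frac12$ for small $h$. Then $z\coloneqq x_0-\frac{1-\eps}{\eps}d_h$ satisfies \eqref{eq:weakball}, and $x_0=(1-\eps)x(h)+\eps z$. Let $u_z$ be optimal for $V(T,z)$. As $u(\cdot+h)$ steers $x(h)$ to zero at a cost of at most $V(T)-\frac12\eta^2$, the control $v\coloneqq(1-\eps)u(\cdot+h)+\eps u_z$ steers $x_0$ to zero at a cost of at most $V(T)-\frac14\eta^2+\eps M$. By Lemma~\ref{lem:growth},
\[
\tfrac12\|v-u\|^2_{L^2(0,T)}+\tfrac14\eta^2\le\eps M\le C(h+h^{1/2}\eta).
\]
Hence, $\eta^2=O(h)$, $\eps=O(h)$ and $\|v-u\|_{L^2}^2=O(h)$. As $\|v-u(\cdot+h)\|_{L^2}\le C\eps$, this proves (i).

(ii) For $\theta=0$, the optimal control depends linearly on the initial state, and $V(\tau,z)=\frac12\langle P_\tau z,z\rangle$ with self-adjoint operators $P_\tau\ge0$. Using the zero control up to time $\tau/2$ shows that $V(\tau,z)\le C\|z\|_{-1}^2$. Thus, $\|P_\tau z\|_{D(A^*)}\le C\|z\|_{-1}$, uniformly for $\tau$ bounded away from zero.

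Let $p(t)\coloneqq P_{T-t}x(t)$ for $0\le t<T$. The restriction of $u$ to $(t,T)$ is optimal for $x(t)$, so it is orthogonal to all controls steering $0$ to $0$. Hence,
\begin{equation}\label{eq:orth}
\int_t^T\langle u,v\rangle\dd r=\langle p(t),z\rangle\qquad\text{whenever $v$ steers $z$ at time $t$ to $0$ at time $T$.}
\end{equation}
For $t<\tau<T$, every control on $(t,\tau)$ can be continued to such a $v$. Applying \eqref{eq:orth} at $t$ and at $\tau$ therefore gives $p(t)=\T^*(\tau-t)p(\tau)$ and $u=-B^*p$. In particular, $p$ is continuous on $[0,T)$ with values in $D(A^*)$, and $u$ is continuous on $[0,T)$ and analytic on $(0,T)$. It follows that $d_h/h\to A_{-1}x_0+Bu(0)$ in $X_{-1}$, and thus
\begin{equation}\label{eq:ham}
-\tfrac12\|u\|^2_{L^2(0,h)}-\langle p(0),d_h\rangle=hH(T)+o(h),\qquad H(T)\coloneqq\tfrac12\|B^*P_Tx_0\|^2-\langle A^*P_Tx_0,x_0\rangle.
\end{equation}
We apply \eqref{eq:orth} with $t=0$ to $v=u$ and to $v=u(\cdot+h)$. This gives
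\[
\|u(\cdot+h)-u\|^2_{L^2(0,\infty)}=2\langle p(0),x_0\rangle-\|u\|^2_{L^2(0,h)}-2\langle p(0),x(h)\rangle=2hH(T)+o(h).
\]
It remains to identify $H$. We have $V(T-h,x(h))=V(T)-\frac12\|u\|^2_{L^2(0,h)}$. Expanding the quadratic form $V(T-h,\cdot)$ at $x(h)$ yields
\[
V(T-h)-V(T)=-\tfrac12\|u\|^2_{L^2(0,h)}-\langle p(h),d_h\rangle+V(T-h,d_h).
\]
For $T$ in a compact subset of $(0,\infty)$, the function $p$ is uniformly bounded in $D(A^*)$ on $[0,T/2]$. Hence, $u$ is bounded there and $\|d_h\|_{-1}\le Ch$. The right-hand side is therefore $O(h)$ locally uniformly in $T$, and it equals $hH(T)+o(h)$ by \eqref{eq:ham}. Thus, $V$ is locally Lipschitz continuous with left derivative $-H$. For $\tau<\tau'$, the Cauchy--Schwarz inequality for the nonnegative form of $P_\tau-P_{\tau'}$ gives
\[
\|(P_\tau-P_{\tau'})x_0\|^2_{D(A^*)}\le C\big(V(\tau)-V(\tau')\big).
\]
Consequently, $H$ is continuous, $V\in C^1(0,\infty)$, and \eqref{eq:defect} holds.

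Finally, suppose that $V(\tau)=V(\tau')$ with $\tau<\tau'$. By uniqueness, $u^{\tau'}=u^\tau$, so that $u^{\tau'}$ vanishes on $(\tau,\tau')$. By analyticity, $u^{\tau'}=0$, hence $\T(\tau')x_0=0$, and hence $x_0=0$. For $x_0\ne0$, the function $V$ is therefore strictly decreasing, which yields the last claim.
\end{proof}

As $u^T$ is smooth before the final time, the limit in \eqref{eq:defect} is created at $t=T$. It may be caused by a jump of the extension by zero. For boundary control in one dimension, it is caused by a singularity of the control itself.

\begin{crllr}
Consider $y_t=y_{\xi\xi}$ on $(0,\pi)$ with $y(t,0)=u(t)$, $y(t,\pi)=0$ and a nonzero initial state in $H^{-1}(0,\pi)$. The null control of minimal $L^2$-norm belongs to $H^s(0,T)$ for all $s<\frac12$ and all $T>0$. For an open dense set of horizons, it does not belong to $H^{1/2}(0,T)$.
\end{crllr}
\begin{proof}
By Theorem~\ref{thm:heat}, it suffices to show that $u=u^T\in H^{1/2}(0,T)$ implies $V'(T)=0$. The coefficients $y_n=\langle y,\sin(n\,\cdot)\rangle$ satisfy $y_n'=-n^2y_n+nu$, $|y_n(0)|\le Cn$ and $y_n(T)=0$. Hence,
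\[
\int_0^Te^{-n^2(T-t)}u(t)\dd t=O(e^{-n^2T}).
\]
Let $\nu_n$ be the probability measure on $(0,T)$ with density proportional to $e^{-n^2(T-t)}$. Then the mean of $u$ with respect to $\nu_n$ tends to zero. The density of $\nu_n\otimes\nu_n$ is at most $C|t-t'|^{-2}$ and tends to zero pointwise. As $u\in H^{1/2}(0,T)$, dominated convergence shows that the variance $\frac12\iint|u(t)-u(t')|^2\dd\nu_n\dd\nu_n$ tends to zero as well. Thus, $\|u\|^2_{L^2(T-h,T)}=o(h)$ along $h=n^{-2}$. Moreover, $u\in H^{1/2}(0,T)$ implies $\|u(\cdot+h)-u\|^2_{L^2(0,T-h)}=o(h)$. Hence, the limit in \eqref{eq:defect} vanishes.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For linear time-invariant dynamics, strongly convex control costs and regular initial states, optimal controls have half a derivative in time even if the optimality system does not smooth. This holds for every horizon if the terminal cost is a storage function, and for almost every horizon if it is a control Lyapunov function. The exponent and the dimension bound for the exceptional set are sharp in this class. Under \ref{A3}, the multiplier shares this regularity at all orders below one half. Our example with exceptional horizons uses infinitely many inputs and an unbounded terminal cost. We do not determine the exceptional set for the HUM controls of the wave equation on a given domain.

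\end{document}
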